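# Exponential Rates from Zames–Falb Gain Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time system whose $\ell_2$ gain from an additive state disturbance to the state is at most $\gamma$ is known to converge with rate $\sqrt{1-1/\gamma^2}$. We consider strictly proper Lur'e systems whose nonlinearity is the gradient of a smooth convex function. If the gain is certified by a Zames–Falb multiplier, causal or not, we show that the rate improves to $\sqrt{1-1/\gamma}$ with no change in the prefactor. The same holds if $\gamma$ bounds the true gain over all such nonlinearities in all dimensions. An explicit formula turns the gain certificate into a $\rho$-IQC certificate for the improved rate. With vector-valued nonlinearities allowed, the resulting gap $1/(2\gamma)$ is optimal as $\gamma\to\infty$, including the factor $1/2$. For general Lipschitz maps in unrestricted dimension, the older gap $1/(2\gamma^2)$ is asymptotically optimal.

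## 1 Introduction

Integral quadratic constraints (IQCs) [1] offer two routes to a convergence rate. One is to bound an $\ell_2$ gain and convert it into a rate. The other, developed by Boczar, Lessard, Packard and Recht [2], is to certify the rate directly with exponentially weighted constraints, called $\rho$-IQCs.

To compare the routes, [2, Section 5] makes the conversion explicit. If the recursion $x_k=\Phi(x_{k-1})+g_k$ has gain at most $\gamma$ from $g$ to $x$, then its free trajectories obey
$$
|x_{k+1}|^2\le(\gamma^2-1)\,(1-1/\gamma^2)^k\,|x_0|^2. \tag{1}
$$
In the examples of [2], $\gamma$ is computed from Zames–Falb multipliers, and (1) gives much worse rates than the $\rho$-IQC test.

We ask where the loss occurs. Does a gain certificate carry little information about the rate, or does the conversion discard that information?

For general maps, we show that the rate in (1) is asymptotically optimal. For a gain certified by a Zames–Falb multiplier, however, we prove
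$$
|x_{k+1}|^2\le(\gamma^2-1)\,(1-1/\gamma)^k\,|x_0|^2. \tag{2}
$$
The guaranteed time constant thus drops from about $2\gamma^2$ to about $2\gamma$. The bound involves neither the order of the plant nor the length of the multiplier. We also show that, for vector-valued gradient nonlinearities, $2\gamma$ cannot be replaced by a smaller multiple of $\gamma$.

**A special case.** Suppose $\Phi$ is linear and $x_k$ is a free trajectory. Then $\tilde x_k=r^{-k}x_k$ is a trajectory driven by $(1-r)\tilde x_k$. The small gain theorem shows that $\tilde x$ is bounded when $\gamma(1-r)<1$. Hence every rate above $1-1/\gamma$ is valid.

This argument breaks down for a Lur'e system. Rescaling makes the nonlinearity time-varying, while Zames–Falb constraints rely on time invariance. Our main observation is that the constraint can be restored. We split the multiplier into its Wiener–Hopf factors, pass the rescaled signals through them, and discount the product of the outputs by $r^k$. The discount costs half of the exponent, which explains the rate $\sqrt r$.

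Section 2 fixes notation, and Section 3 proves (2). Section 4 converts classical certificates into $\rho$-IQC certificates. Section 5 presents the examples that establish optimality, and Section 6 concludes. The longer proofs are in the Appendix.

**Related work.** The bound (1) is an explicit discrete-time version of [1, Proposition 1]. We know of no earlier improvement of its order in $\gamma$ for dynamic multipliers.

Weighted Zames–Falb multipliers appear in [2, 3] and were extended to the noncausal case in [4, 5, 6]. In those works the rate comes from a separate multiplier search. Khong, Su and Zhao [7] use a perturbation argument to show that an IQC stability test yields some exponential rate. A numerical value again requires a weighted test.

Several of our tools are known. Factorization of multipliers goes back to Zames and Falb [8]. The sign pattern of the factors is the ladder-height factorization of a random walk [9, Chapter XII]. Seiler [10] uses factorizations to obtain finite-horizon inequalities, and a minimum-principle argument with one-sided multipliers occurs in the heavy-ball analysis of [11]. Kharitenko and Scherer [12] proved that the Zames–Falb stability test becomes exact when the loop is lifted to higher dimensions. Our multiplier-free corollary uses a gain version of that principle. Our slow trajectories combine convex interpolation [13] with rotating signals near a root of unity, in the spirit of the cycles in [14].

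## 2 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell_2$ norm, $\mathbb T$ for the unit circle, and $\operatorname{He}X=X+X^*$. Signals vanish at negative times. Consider the Lur'e system
$$
x_k=Ax_{k-1}+Bu_{k-1}+g_k,\qquad u_k=\Delta(Cx_k),\qquad k\ge0, \tag{3}
$$
with $A\in\mathbb R^{n\times n}$ and $B,C^{\mathsf T}\in\mathbb R^{n\times n_u}$. Put $G(z)=C(zI-A)^{-1}B$.

The system has *gain at most $\gamma$* if $\|x\|\le\gamma\|g\|$ for all $g\in\ell_2$. We always take $\gamma>1$. A trajectory is *free* if $g_k=0$ for $k\ge1$, and its initial state is then $x_0=g_0$.

Let $\mathcal S$ be the class of maps $\Delta=\nabla f$, where $f$ is convex, $\nabla f$ is $1$-Lipschitz, and $\nabla f(0)=0$. In the scalar case these are the nonlinearities through the origin that are slope-restricted on $[0,1]$. A finite interval $[\alpha,\beta]$ reduces to this one on replacing $(A,B)$ by $(A+\alpha BC,(\beta-\alpha)B)$, which changes neither $x$ nor $g$.

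As is customary for optimization algorithms, we also allow *lifts*. In a lift, $A,B,C$ are tensored with $I_d$ and $f$ is defined on $\mathbb R^{n_ud}$. Statements about all $\Delta\in\mathcal S$ include every $d\ge1$.

**Definition 1 (Multipliers).** For $0<\rho\le1$, the class $\mathcal Z_\rho$ consists of the real Laurent series $M(z)=\sum_{j\in\mathbb Z}m_jz^{-j}$ such that
$$
\sum_j|m_j|\rho^{-|j|}<\infty,\qquad m_j\le0\ \ (j\ne0),\qquad M(\rho)\ge0,\qquad M(1/\rho)\ge0 .
$$

The class $\mathcal Z_1$ is the classical Zames–Falb class. Since $\rho^j+\rho^{-j}\ge2$, we have $\mathcal Z_\rho\subset\mathcal Z_1$.

The *$\rho$-IQC test* requires that $A/\rho$ be Schur and that some $M\in\mathcal Z_\rho$ satisfy
$$
\operatorname{He}\big[M(z)(I-G(\rho z))\big]\succ0\qquad\forall z\in\mathbb T. \tag{4}
$$
It implies exponential stability with rate $\rho$ for all $\Delta\in\mathcal S$ [2, 6]. For causal $M(z)=1-\sum_jh_j(\rho z)^{-j}$ with $h_j\ge0$, membership in $\mathcal Z_\rho$ is the condition $\sum_j\rho^{-2j}h_j\le1$ of [2].

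**Definition 2 (Gain certificate).** A multiplier $M\in\mathcal Z_1$ *certifies the gain $\gamma$* if $A$ is Schur and
$$
2\operatorname{Re}\big[u^*M(z)(Cx-u)\big]+|x|^2-\gamma^2|zx-Ax-Bu|^2<0 \tag{5}
$$
for all $z\in\mathbb T$ and all nonzero $(x,u)\in\mathbb C^{n+n_u}$.

This is the usual IQC performance inequality, written in the variables $(x,u)$. Since (5) is strict, we may increase $m_0$ slightly and assume $M(1)>0$.

We will use the following form of the interpolation conditions of [13].

**Lemma 3.** *Let $\Delta\in\mathcal S$, $u_k=\Delta(y_k)$ and $v_k=y_k-u_k$. Then there are $\varphi_k,\psi_k\ge0$ such that*
$$
\langle u_k,v_l\rangle\le\psi_k+\varphi_l\quad\text{for all }k,l,\text{ with equality when }k=l. \tag{6}
$$
*Conversely, suppose bounded sequences $u_k,v_k$ in a Euclidean space satisfy (6) with $\varphi_k,\psi_k\ge0$. Then $u_k=\Delta(u_k+v_k)$ for some $\Delta\in\mathcal S$.*

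*Proof.* Normalize $f(0)=0$, and set $\varphi_k=f(y_k)-\frac12|u_k|^2$ and $\psi_k=\langle u_k,v_k\rangle-\varphi_k$. Then (6) is the standard inequality
$$
f(y_l)\ge f(y_k)+\langle u_k,y_l-y_k\rangle+\tfrac12|u_k-u_l|^2.
$$
Taking either point to be the origin gives $\varphi_l,\psi_k\ge0$.

For the converse, let $h(v)=\max\{0,\sup_k(\langle u_k,v\rangle-\psi_k)\}$. This function is finite and convex, with $0\in\partial h(0)$ and $u_k\in\partial h(v_k)$. The gradient of its Moreau envelope $f(y)=\min_v\{h(v)+\frac12|y-v|^2\}$ has the required properties. ∎

## 3 Exponential rates from gain certificates

We begin with the factorization. We call a series in $z^{-1}$ with absolutely summable real coefficients a *causal filter*.

**Lemma 4 (Factorization).** *Let $M\in\mathcal Z_1$ with $M(1)>0$. Then $M(z)=P(z)Q(1/z)$ on $\mathbb T$, where $P=\sum_{j\ge0}p_jz^{-j}$, $Q=\sum_{j\ge0}q_jz^{-j}$ and their reciprocals are causal filters, and*
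$$
p_j\le0,\quad q_j\le0\quad(j\ge1),\qquad P(1)>0,\quad Q(1)>0 .
$$

*Proof.* The series $H=1-M/m_0$ has nonnegative coefficients and $H(1)<1$. Hence $L=\sum_{k\ge1}H^k/k$ has nonnegative summable coefficients.

Write $L(z)=L_+(z)+L_-(1/z)$, where $L_\pm$ are causal filters with nonnegative coefficients. Set $P=m_0e^{-L_+}$ and $Q=e^{-L_-}$. Only the signs of $p_j$ and $q_j$ remain to be checked.

The coefficients $c_i$ of $1/Q=e^{L_-}$ are nonnegative. From $P(z)=M(z)/Q(1/z)$ we get $p_j=\sum_{i\ge0}c_im_{j+i}\le0$ for $j\ge1$. The argument for $q_j$ is symmetric. ∎

For $j\ge1$ we have $m_j=\sum_{i\ge0}q_ip_{j+i}$, and every term with $i\ge1$ is nonnegative. The same holds for $m_{-j}=\sum_{i\ge0}p_iq_{j+i}$. Consequently, if $w_0=1$ and $0\le w_i\le1$, then
$$
\sum_{i\ge0}w_iq_ip_{j+i}\le m_j\le0,\qquad \sum_{i\ge0}w_ip_iq_{j+i}\le m_{-j}\le0\qquad(j\ge1). \tag{7}
$$
These inequalities allow the constraint to survive rescaling.

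**Proposition 5.** *Let $P,Q$ be as in Lemma 4, and let $u_k,v_k$ satisfy (6) with $\varphi_k,\psi_k\ge0$. For $0<r\le1$, put $\tilde u_k=r^{-k}u_k$ and $\tilde v_k=r^{-k}v_k$. Then, for every $N\ge0$,*
$$
\sum_{t=0}^Nr^t\big\langle(Q\tilde u)_t,(P\tilde v)_t\big\rangle\ge0. \tag{8}
$$

*Proof.* The sum equals $\sum_{k,l=0}^NW_{kl}\langle u_k,v_l\rangle$, where
$$
W_{kl}=\sum_{t=\max(k,l)}^Nr^{t-k-l}q_{t-k}p_{t-l}.
$$
We use this formula to define $W_{kl}$ for all integers $k,l\le N$.

If $k>l$, then $W_{kl}=r^{-l}\sum_{i=0}^{N-k}r^iq_ip_{k-l+i}$, which is nonpositive by (7). Likewise $W_{kl}\le0$ if $k<l$. For $0\le k\le N$ it follows that
$$
\sum_{l=0}^NW_{kl}\ \ge\sum_{l=-\infty}^NW_{kl}
=r^{-k}\Big(\sum_{i=0}^{N-k}q_i\Big)\Big(\sum_{j\ge0}r^jp_j\Big)\ \ge\ r^{-k}Q(1)P(1)>0 .
$$
The column sums are positive by symmetry. Applying (6) gives
$$
\sum_{k,l=0}^NW_{kl}\langle u_k,v_l\rangle\ge\sum_{k,l=0}^NW_{kl}(\psi_k+\varphi_l)\ge0. \qquad ∎
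$$

We can now prove the main result.

**Theorem 6 (Rate from a gain certificate).** *Suppose $M\in\mathcal Z_1$ certifies the gain $\gamma$. Then, for every $\Delta\in\mathcal S$, the system (3) has gain at most $\gamma$, and its free trajectories satisfy*
$$
|x_{k+1}|^2\le(\gamma^2-1)(1-1/\gamma)^k|x_0|^2\qquad\forall k\ge0 .
$$

*Proof.* Assume $M(1)>0$ and factor $M$ as in Lemma 4.

(a) *A finite-horizon inequality.* For arbitrary sequences $x,u$, not necessarily related through $\Delta$, define
$$
v_t=Cx_t-u_t,\qquad g_t=x_t-Ax_{t-1}-Bu_{t-1},
$$
$$
s_t=2\langle(Qu)_t,(Pv)_t\rangle+|x_t|^2-\gamma^2|g_t|^2 .
$$
If $x,u\in\ell_2$, then (5) and Parseval's identity give $\sum_{t\ge0}s_t\le0$. We claim that, without any summability assumption,
$$
S_N:=\sum_{t=0}^Ns_t\le-|Ax_N+Bu_N|^2. \tag{9}
$$

To see this, alter the sequences after time $N$ so that $(Qu)_t=0$ and $g_t=0$ for $t>N$. The altered $u$ is in $\ell_2$ because $1/Q$ is a causal filter. The altered $x$ is in $\ell_2$ because $A$ is Schur. The terms $s_0,\dots,s_N$ are unchanged, and $s_t=|x_t|^2$ for $t>N$. Since the altered $x_{N+1}$ equals $Ax_N+Bu_N$, the claim follows.

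On trajectories of (3), combining (9) with (8) for $r=1$ proves the gain bound.

(b) *Rescaling.* Let $(x,u)$ be a free trajectory of (3) and set $r=1-1/\gamma$. Apply (a) to $\tilde x_t=r^{-t}x_t$ and $\tilde u_t=r^{-t}u_t$. The associated disturbance is
$$
\tilde g_0=x_0,\qquad \tilde g_t=(1-r)\tilde x_t=\tilde x_t/\gamma\quad(t\ge1).
$$
Thus the last two terms of $\tilde s_t$ cancel for $t\ge1$, and Proposition 5 yields
$$
\sum_{t=0}^Nr^t\tilde s_t\ge-(\gamma^2-1)|x_0|^2 .
$$

(c) *Summation by parts.* By (9), $\tilde S_t\le-r^{-2t}|x_{t+1}|^2\le0$ for every $t$. Therefore
$$
\sum_{t=0}^Nr^t\tilde s_t=r^N\tilde S_N+\sum_{t=0}^{N-1}(r^t-r^{t+1})\tilde S_t\le-r^{-N}|x_{N+1}|^2 .
$$
Comparing this with (b) completes the proof. ∎

**Remark 7.** Theorem 6 extends to two other families in the library of [2].

1. For odd $\Delta\in\mathcal S$, the coefficients $m_j$ may have either sign, provided $\sum_{j\ne0}|m_j|\le m_0$.
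2. For a repeated scalar nonlinearity in $\mathcal S$, the multiplier may be a causal matrix filter $\sum_{j\ge0}M_jz^{-j}$. All coefficient entries other than the diagonal of $M_0$ must be nonpositive, and $M(1)$ must have nonnegative row and column sums.

See Appendix A.1 for both arguments.

The theorem has a consequence that does not mention multipliers.

**Corollary 8 (Rate from the worst-case gain).** *Suppose (3) has gain at most $\gamma$ for every $\Delta\in\mathcal S$ in every lift. Then (2) holds for all of these systems.*

*Proof.* Appendix A.2 shows that every $\gamma'>\gamma$ has a certificate. Apply Theorem 6 and let $\gamma'\downarrow\gamma$. ∎

## 4 Frequency-domain condition

The same factors produce a certificate for the $\rho$-IQC test. All that is needed is a classical stability certificate for a rescaled plant.

**Theorem 9 (From classical IQCs to $\rho$-IQCs).** *Let $0<r<1$ and $\rho=\sqrt r$. Suppose $A/r$ is Schur and $M\in\mathcal Z_1$ satisfies*
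$$
\operatorname{He}\big[M(z)(I-G(rz))\big]\succ0\qquad\forall z\in\mathbb T. \tag{10}
$$
*Assume, without loss of generality, that $M(1)>0$, and factor $M$ as in Lemma 4. Then*
$$
M_\rho(z)=P(z/\rho)\,Q\big(1/(\rho z)\big)
$$
*belongs to $\mathcal Z_\rho$ and satisfies (4).*

*Proof.* For $j\ge1$, the coefficient of $z^{-j}$ in $M_\rho$ is $\rho^j\sum_ir^iq_ip_{j+i}$. This is nonpositive by (7), and so is the coefficient of $z^j$. The weighted summability condition follows from that of $p$ and $q$. Moreover,
$$
M_\rho(\rho)=P(1)Q(1/r)>0,\qquad M_\rho(1/\rho)=P(1/r)Q(1)>0 .
$$
Hence $M_\rho\in\mathcal Z_\rho$.

Next, consider
$$
F(z)=\frac{P(z)}{Q(z)}\,(I-G(rz)).
$$
It is analytic for $|z|>1$, including at infinity, and continuous up to $\mathbb T$. Dividing (10) by $|Q(z)|^2$ shows that $\operatorname{He}F\succ0$ on $\mathbb T$. The minimum principle, applied to $\operatorname{Re}u^*Fu$, extends this to $|z|\ge1$. Finally, for $z\in\mathbb T$,
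$$
|Q(z/\rho)|^2F(z/\rho)=M_\rho(z)(I-G(\rho z)). \qquad ∎
$$

For a causal multiplier we may take $Q=1$. In the notation of [2], the conversion is then simply $h_j\mapsto r^jh_j$.

**Corollary 10.** *Let $r_*$ be the infimum of those $r\in(0,1)$ for which the hypotheses of Theorem 9 can be met. Let $\rho_*$ be the infimum of those $\rho\in(0,1)$ that pass the $\rho$-IQC test. Take empty infima to be $1$. Then*
$$
r_*\le\rho_*\le\sqrt{r_*}.
$$
*If $M$ certifies the gain $\gamma$, then the hypotheses of Theorem 9 hold with this $M$ and $r=1-1/\gamma$.*

*Proof.* The two inequalities follow from $\mathcal Z_\rho\subset\mathcal Z_1$ and Theorem 9.

Now suppose (5) holds. Take $u=0$, let $x$ be an eigenvector of $A$ with eigenvalue $\lambda$, and let $z$ be a point of $\mathbb T$ nearest to $\lambda$. This gives $1-|\lambda|>1/\gamma$, so $A/r$ is Schur.

For $u\ne0$, take $x=(rzI-A)^{-1}Bu$. Then $zx-Ax-Bu=zx/\gamma$, and (5) reduces to (10). ∎

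A constant multiplier lies in every $\mathcal Z_r$. A gain certified by the sector IQC alone therefore gives the rate $1-1/\gamma$, as in the linear case.

## 5 Examples

**Gradient descent.** Consider gradient descent with step size $1/L$ on $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $\mu<L$. The iteration contracts by the factor $1-\mu/L$, and a quadratic attains this factor. Its worst-case gain is therefore $\gamma=L/\mu$. The two conversions compare as follows.

| $\gamma$ | Rate from (1) | Rate from (2) | Worst-case rate |
|---|---|---|---|
| 2 | 0.86603 | 0.70711 | 0.5 |
| 10 | 0.99499 | 0.94868 | 0.9 |
| 100 | 0.99995 | 0.99499 | 0.99 |

**The square root is necessary.** This example and the linear case both suggest that $1-1/\gamma$ might always be valid. It is not, and the expansion $\sqrt{1-1/\gamma}=1-1/(2\gamma)+O(\gamma^{-2})$ has the best possible first-order term.

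**Theorem 11 (Optimality).** *Fix $\kappa>1/2$. There is an order $n$ such that, for every sufficiently large $\gamma$, some single-input single-output plant of order $n$ has the following properties.*

1. *A causal multiplier with finitely many nonzero coefficients certifies the gain $\gamma$.*
2. *For some finite lift and some $\Delta\in\mathcal S$, a nonzero free trajectory satisfies $|x_k|=\rho^k|x_0|$ for all $k$, where $\rho\ge1-\kappa/\gamma$.*

*Proof.* The plant is a small contraction of one at which the multiplier $1-z^{-J}$ has zero margin. The trajectory is a superposition of spirals whose frequencies lie in a narrow band. See Appendix A.3. ∎

These plants have $r_*\le1-1/\gamma$ and $\rho_*\ge1-\kappa/\gamma$. Hence the exponent $1/2$ in Corollary 10 cannot be increased either.

**General maps.** Without a structural hypothesis such as that of Theorem 6, the rate in (1) cannot be improved to first order.

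**Proposition 12.** *For every $\epsilon>0$ there is a constant $L$ with the following property. For all sufficiently large $\gamma$, there are $n$ and an $L$-Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^n$ with $\Phi(0)=0$ such that the recursion $x_k=\Phi(x_{k-1})+g_k$ has gain at most $\gamma$ and has a free trajectory with*
$$
|x_k|^2=\big(1-(1+\epsilon)/\gamma^2\big)^k .
$$

*Proof.* The slow orbit visits many orthogonal directions, so a disturbance must be large to move the state backward along it. See Appendix A.4. ∎

## 6 Conclusion

The rate implied by a gain bound depends on how the bound was obtained. A sector certificate gives $1-1/\gamma$, a Zames–Falb certificate gives $\sqrt{1-1/\gamma}$, and a bound with no further structure gives $\sqrt{1-1/\gamma^2}$. The last two are optimal to first order as $\gamma\to\infty$ when the dimension is unrestricted.

The examples of Theorem 11 use lifts. We have not determined the best constant for a single scalar nonlinearity.

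## A Appendix

### A.1 Proof of Remark 7

In each case it suffices to supply a factorization and prove (8). The proof of Theorem 6 then applies unchanged.

*Odd nonlinearities.* We may assume $\sum_{j\ne0}|m_j|<m_0$. Work with coefficients $a+b\sigma$, where $\sigma^2=1$, ordered componentwise and normed by $|a|+|b|$. Replace each positive $m_j$ with $j\ne0$ by $-m_j\sigma$. Setting $\sigma=-1$ recovers $M$, while setting $\sigma=1$ gives a member of $\mathcal Z_1$.

The construction in Lemma 4 and the inequalities (7) remain valid in this commutative algebra. In Proposition 5, write $W=W'+\sigma W''$. The off-diagonal entries of $W'$ and $W''$ are nonpositive. So is the diagonal of $W''$, since $W_{kk}\le r^{-k}m_0$ and $m_0$ has no $\sigma$-component. The matrix $W'+W''$ has nonnegative row and column sums, as before.

Since $f$ is even, (6) strengthens to $|\langle u_k,v_l\rangle|\le\psi_k+\varphi_l$. Thus
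$$
\sum_{k,l}(W'-W'')_{kl}\langle u_k,v_l\rangle\ge\sum_{k,l}(W'+W'')_{kl}(\psi_k+\varphi_l)\ge0,
$$
which is (8) at $\sigma=-1$.

*Repeated nonlinearities.* Take $P=M$ and $Q=I$. Then $W$ is block lower triangular, with $W_{kl}=r^{-l}M_{k-l}$. Its off-diagonal entries are nonpositive. Its row sums are at least $r^{-k}M(1)\mathbf 1$, and its column sums are at least $r^{-l}\mathbf 1^{\mathsf T}M(1)$. Now apply (6) to the scalar samples, indexed jointly by time and channel. ∎

### A.2 Proof of Corollary 8

Taking $\Delta=0$ shows that $A$ is Schur. Suppose that some $\gamma'>\gamma$ has no certificate.

Regard the left side of (5), with $\gamma'$ in place of $\gamma$, as a continuous function on the compact set $\mathbb T\times\{|x|^2+|u|^2=1\}$. As $M$ ranges over $\mathcal Z_1$, these functions form a convex set that misses the open cone of negative functions. By separation, there is a probability measure $\mu$ under which all of them have nonnegative integral.

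Put $X=\int|x|^2d\mu$ and $E=\int|zx-Ax-Bu|^2d\mu$. Taking $M=0$, and then scaling an arbitrary $M$, we obtain
$$
X\ge\gamma'^2E,\qquad \operatorname{Re}\int M(z)\,u^*(Cx-u)\,d\mu\ge0\quad\forall M\in\mathcal Z_1. \tag{11}
$$

View $L^2(\mu;\mathbb C)$ as a real Hilbert space. Define $x_k=z^kx$, $u_k=z^ku$ and $v_k=Cx_k-u_k$. With $M=1$ and $M=1-z^{-j}$, (11) gives
$$
\langle u_k,v_k\rangle\ge0,\qquad \langle u_k,v_l\rangle\le\langle u_k,v_k\rangle .
$$
So (6) holds with $\varphi_k=0$.

For $0\le k\le N$, the coordinates of $x_k$ and $u_k$ span a finite-dimensional space. By Lemma 3, these vectors form the beginning of a trajectory of a lift of (3). Its disturbance has $|g_0|^2=X$ and $|g_k|^2=E$ for $1\le k\le N$, and we take it to vanish afterward. The gain hypothesis gives
$$
(N+1)X\le\gamma^2(X+NE).
$$

Letting $N\to\infty$ yields $X\le\gamma^2E$, so $X=0$ by (11). Then $\int|u|^2d\mu=1$, which contradicts (11) with $M=1$. ∎

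### A.3 Proof of Theorem 11

Choose $\kappa_0\in(\frac12,1)$, $\gamma_0>1$, $\tau\in(0,1)$ and an integer $\ell\ge6$ such that, with $\theta=\pi/\ell$,
$$
\kappa_0\gamma_0\le\kappa,\qquad \tau\kappa_0>1-\kappa_0,\qquad \gamma_0\cos\theta>1 .
$$
Put $z_0=e^{2i\theta}$ and $c=\cos2\theta>0$. We will first fix a large integer $J\equiv1\pmod{2\ell}$, and then let $\delta=\gamma_0/\gamma$ tend to zero.

#### A.3.1 The plant

In this subsection, asymptotic notation refers to $J\to\infty$. Let
$$
Y_0(z)=\tfrac38+3c^2+c^4-(3c+4c^3)z^{-1}+(\tfrac12+3c^2)z^{-2}-cz^{-3}+\tfrac18z^{-4}.
$$
Direct expansion gives
$$
\operatorname{Re}Y_0(e^{i\omega})=(\cos\omega-c)^4,\qquad \operatorname{Im}Y_0(z_0)=(c^3+\tfrac32c)\sin2\theta>0 .
$$
With $a=1/(Y_0(\infty)+1/J)$, define
$$
M_0=1-z^{-J},\qquad Y=a\Big(Y_0+\frac1J\,\frac{1+z^{-J}}{1-z^{-J}}\Big),\qquad D=M_0Y,\qquad T=1/D .
$$
Then $D$ is a polynomial in $z^{-1}$ with $D(\infty)=1$. We record four facts.

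- For $|z|>1$ we have $\operatorname{Re}Y>0$.
- At the $J$-th roots of unity, $D=2a/J$.
- Elsewhere on $\mathbb T$, $\operatorname{Re}Y=a(\cos\omega-c)^4$.
- We have $Y(z_0)=iy$, where $y=a(\operatorname{Im}Y_0(z_0)-J^{-1}\cot\theta)$ tends to a positive limit.

For large $J$, therefore, $D$ has no zeros in $|z|\ge1$, and $G_0=1-T$ is stable and strictly proper. Furthermore, $\operatorname{Re}[M_0T]\ge0$ on $\mathbb T$, with equality only at $z_0$, $\bar z_0$ and the $J$-th roots of unity.

Since $M_0(z_0)=2ie^{-i\theta}\sin\theta$ and $Y'(z_0)=O(1)$,
$$
\Lambda:=\frac{z_0D'(z_0)}{D(z_0)}=\frac{Je^{-i\theta}}{2i\sin\theta}+O(1). \tag{12}
$$
Thus $|T(z_0)|\asymp1$ and $|T'(z_0)|\asymp J$. At $z_0$ we also have $zM_0T'=i\Lambda/y$, so
$$
\operatorname{Re}[zM_0T']=(\cos\theta+o(1))\,|M_0T'|\qquad\text{at }z=z_0. \tag{13}
$$

Take a real realization $(A_0,B_0,C_0)$ of $G_0$ with $A_0$ Schur, and write $R(z)=(zI-A_0)^{-1}$. For $\epsilon>0$, the Hermitian form
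$$
|C_0R(z_0)x|^2+|C_0R(\bar z_0)x|^2+\epsilon|x|^2
$$
has a real positive definite matrix. Change real coordinates so that it becomes the squared Euclidean norm. The resolvent identity gives
$$
C_0R(w)R(z)B_0=\frac{T(z)-T(w)}{z-w},
$$
interpreted as $T'(z)$ when $w=z$. Taking $\epsilon$ small enough, depending on $J$, we obtain in the new coordinates
$$
|C_0R(z_0)|\le1,\qquad |R(z_0)B_0|^2=|T'(z_0)|^2+O(1),\qquad |R(1)B_0|^2=O(J^2). \tag{14}
$$

Set $\nu=\gamma_0|T'(z_0)|/|M_0(z_0)|$ and $M_1=\sqrt J+K(1-z^{-\ell})$, where $K>0$. We claim that $J$ and $K$ can be chosen so that
$$
2\nu\operatorname{Re}[M_1T+zM_0T']>|RB_0|^2+\frac{\nu^2}{\gamma_0^2}|M_0|^2|C_0R|^2 \tag{15}
$$
at every zero of $\operatorname{Re}[M_0T]$ on $\mathbb T$.

- At $z_0$ and $\bar z_0$, (13) and (14) show that the left side is $(2\gamma_0\cos\theta+o(1))|T'|^2$. The right side is at most $(2+o(1))|T'|^2$.
- At $z=1$, the left side has order $J^{5/2}$ and the right side is $O(J^2)$.

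Neither comparison involves $K$. Fix $J$ large enough that both hold and that, by (12),
$$
(1-\kappa_0)\operatorname{Re}[2i\Lambda\sin\theta]<\tau\kappa_0J\cos\theta. \tag{16}
$$
At the remaining $J$-th roots of unity, $M_0=0$ and $T>0$. Also $\operatorname{Re}(1-z^{-\ell})>0$ there, because $J$ and $\ell$ are coprime. A large $K$ therefore gives (15) at these points as well.

With $r=1-\delta$, the plant is
$$
(A,B,C)=(rA_0,\,rB_0,\,C_0),\qquad G(z)=G_0(z/r).
$$
Its order does not depend on $\gamma$. From now on $J$ and $K$ are fixed, and asymptotic notation refers to $\delta\to0$.

#### A.3.2 The gain certificate

Take $M=(\nu/\delta)(M_0+\delta M_1)\in\mathcal Z_1$. In (5), substitute $zx-Ax-Bu=\delta w$, so that $x=R(z/r)(B_0u+\delta w/r)$. We have $T(z/r)=T+\delta zT'+O(\delta^2)$. On the compact set where $z\in\mathbb T$ and $|u|^2+|w|^2=1$, the left side of (5) is therefore
$$
-\frac{2\nu}{\delta}\operatorname{Re}[M_0T]\,|u|^2+E_z(u,w)+O(\delta),
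$$
where
$$
E_z(u,w)=\big(|RB_0|^2-2\nu\operatorname{Re}[M_1T+zM_0T']\big)|u|^2+2\nu\operatorname{Re}[\bar uM_0C_0Rw]-\gamma_0^2|w|^2 .
$$

The term of order $1/\delta$ is nonpositive. Wherever it vanishes, $E_z(u,w)<0$. This is immediate if $u=0$, and otherwise it follows from (15) by completing the square in $w$. By compactness, (5) holds for all small $\delta$. This proves the first assertion.

#### A.3.3 The slow trajectory

Set
$$
\alpha=\kappa_0\delta,\qquad\rho=e^{-\alpha},\qquad b=\delta^{1/3},\qquad \eta=-\tfrac16Jb^2\cot\theta .
$$
Then $\rho\ge1-\kappa/\gamma$.

On the interval $|\omega-2\theta-\eta|\le b$, the function
$$
\lambda(\omega)=2\sin(J\omega/2)\operatorname{Im}Y(e^{i\omega})
$$
is positive for small $\delta$. Equip this interval with the measure $d\mu=d\omega/(2b\lambda(\omega))$. In the real Hilbert space $L^2(\mu;\mathbb C)$, with $\zeta=\rho e^{i\omega}$, define
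$$
v_k=\zeta^k,\qquad u_k=-D(\zeta/r)\zeta^k,\qquad x_k=(\zeta I-A)^{-1}Bu_k .
$$
These sequences satisfy $x_{k+1}=Ax_k+Bu_k$, $Cx_k=u_k+v_k$ and $|x_k|=\rho^k|x_0|\ne0$. Their inner products are
$$
\langle u_k,v_{k-j}\rangle=\rho^{2k-j}\Gamma_j,\qquad \Gamma_j=-\operatorname{Re}\int D(\zeta/r)e^{i\omega j}\,d\mu .
$$

We will prove that, for small $\delta$, $\Gamma_0>0$ and
$$
\Gamma_j<\Gamma_0(\cosh\alpha j+\tau\sinh\alpha j)\qquad\forall j\in\mathbb Z\setminus\{0\}. \tag{17}
$$

*An expansion of $\Gamma_j$.* On the interval, $\operatorname{Re}Y=O(b^4)$ and $b^4=\delta b$. Hence
$$
-D(e^{i\omega})=\lambda(\omega)e^{-iJ\omega/2}\big(1+O(\delta b)\big),\qquad
D(\zeta/r)=D(e^{i\omega})\big(1+(1-\kappa_0)\delta\Lambda+O(\delta b)\big).
$$
Write $t=j-J/2$ and $\operatorname{sinc}s=(\sin s)/s$. Note that $2\theta t\equiv(2j-1)\theta\pmod{2\pi}$. Integration gives, uniformly in $j$,
$$
\Gamma_j=\operatorname{Re}\Big[\big(1+(1-\kappa_0)\delta\Lambda\big)e^{i((2j-1)\theta+\eta t)}\Big]\operatorname{sinc}(bt)+O(\delta b). \tag{18}
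$$
In particular, $\Gamma_0\to\cos\theta$ and
$$
\Gamma_j=\cos\big((2j-1)\theta+\eta t\big)\operatorname{sinc}(bt)+O(\delta).
$$

*Verification of (17).* We use the lower bound
$$
\cosh\alpha j+\tau\sinh\alpha j\ge\max\big\{1+\tau\alpha j,\ \sqrt{1-\tau^2}\big\}.
$$
Fix $t_1>1$ with $1/t_1<\sqrt{1-\tau^2}\cos\theta$. There are five cases.

(a) *$j=J$.* By (18),
$$
\Gamma_J-\Gamma_0=(1-\kappa_0)\delta\operatorname{Re}[2i\Lambda\sin\theta]+o(\delta).
$$
By (16), this is less than $\Gamma_0\tau\alpha J$ for small $\delta$.

(b) *$|bt|\ge t_1$.* Here $\Gamma_j\le1/t_1+O(\delta)<\Gamma_0\sqrt{1-\tau^2}$.

In the remaining cases $|bt|\le t_1$. Then $\eta t=O(b)$ and $\alpha j=O(b^2)$, so the right side of (17) tends uniformly to $\cos\theta$.

(c) *$j\not\equiv0,1\pmod\ell$.* We have $\cos((2j-1)\theta)\le\cos3\theta$ and $-\frac14\le\operatorname{sinc}\le1$. Hence $\Gamma_j\le\max\{\cos3\theta,\frac14\}+o(1)$. This maximum is less than $\cos\theta$.

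(d) *$j\equiv0,1\pmod\ell$ and $|bt|\ge1$.* Here $\Gamma_j\le\cos\theta\,\sin1+o(1)$.

(e) *$j\equiv0,1\pmod\ell$, $|bt|\le1$ and $j\notin\{0,J\}$.* Let $h(s)=\cos(\theta+\eta s)\operatorname{sinc}(bs)$. Put $k=j-J$ if $j\equiv1$, and $k=-j$ if $j\equiv0$. Then $k$ is a nonzero integer, $|j|\le(J+1)|k|$, and
$$
\Gamma_j-\Gamma_0=h(J/2+k)-h(J/2)+O(\delta).
$$
The choice of $\eta$ gives
$$
h'(J/2)=-\eta\sin\theta-\tfrac16Jb^2\cos\theta+O(b^4)=O(b^4).
$$
For $|bs|\le1$ we have $h''(s)=b^2\big(\cos\theta\operatorname{sinc}''(bs)+O(b)\big)$, and $\operatorname{sinc}''\le-\frac13\cos1$ on $[-1,1]$. Taylor's theorem now gives, for some $c_1>0$ independent of $j$ and $\delta$,
$$
\Gamma_j-\Gamma_0(1+\tau\alpha j)\le-c_1b^2k^2+O(\delta|k|).
$$
This is negative for small $\delta$, because $\delta=b^3$. The proof of (17) is complete.

*Passing to finite dimension.* Fix such a $\delta$, and approximate $\mu$ by finitely supported measures using Riemann sums. The resulting numbers $\Gamma_j$ converge for each $j$. They are also bounded uniformly in $j$ and in the approximation.

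The right side of (17) tends to infinity with $|j|$, so only finitely many of these strict inequalities need to be preserved. Hence (17) and $\Gamma_0>0$ hold for some finitely supported $\mu$. For this measure, $L^2(\mu;\mathbb C)$ is a Euclidean space $\mathbb R^d$.

Finally, (17) implies (6) with
$$
\varphi_k=\tfrac12(1+\tau)\Gamma_0\rho^{2k},\qquad\psi_k=\tfrac12(1-\tau)\Gamma_0\rho^{2k}.
$$
Lemma 3 provides $\Delta\in\mathcal S$ with $u_k=\Delta(Cx_k)$ for all $k\ge0$. Thus $x_k$ is the required free trajectory. ∎

### A.4 Proof of Proposition 12

Choose $s\in(0,\frac14]$ with $(1+s)^2/(1-2s)^2<1+\epsilon$. Put $\rho^2=1-(1+\epsilon)/\gamma^2$ and choose $n$ with $\rho^n\le s$.

Let $e_0,\dots,e_{n-1}$ be the standard basis, and set $a_i=\rho^ie_{i\bmod n}$ for $i\ge0$. The open balls $B_i$ with center $a_i$ and radius $s\rho^i$ are disjoint. Define
$$
\Phi(x)=\Big(1-\frac{|x-a_i|}{s\rho^i}\Big)a_{i+1}\quad\text{for }x\in B_i,
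$$
and $\Phi=0$ elsewhere. This map is $(1/s)$-Lipschitz, and $(a_k)$ is a free trajectory with the stated decay.

To bound the gain, consider any trajectory. Divide the times at which it lies in a ball into maximal runs of consecutive times along which the index of the ball strictly increases.

Suppose a run starts at time $k$ in $B_i$. Then $\Phi(x_{k-1})$ lies on a segment $[0,a_j]$ with $j>i$. Its coordinate along $e_{i\bmod n}$ is at most $s\rho^i$, so
$$
|g_k|\ge(1-2s)\rho^i.
$$
The run contributes at most $(1+s)^2\rho^{2i}/(1-\rho^2)$ to $\|x\|^2$.

At a time $k$ outside all runs, $|x_k|^2\le2|g_k|^2+2|\Phi(x_{k-1})|^2$. The last term vanishes unless a run has just ended. If that run started in $B_i$, the term is at most $2\rho^{2i}$.

Summing these estimates gives
$$
\|x\|^2\le\frac1{(1-2s)^2}\Big(\frac{(1+s)^2}{1+\epsilon}\gamma^2+2\Big)\|g\|^2 .
$$
The coefficient is at most $\gamma^2$ when $\gamma$ is large. ∎
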